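# Flow Matching Disentangles Analytic Trajectories, but Not All Smooth Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle-based flow matching solves a mean-field game by moving particles, fitting a velocity field to their possibly crossing trajectories, and resampling along that field. Its analysis assumes that the fitted field is Lipschitz, which fails as soon as the particle map folds. We ask which regularity of the *particles* guarantees that the exact field has a flow with the right marginals. We prove that a unique, non-crossing flow exists for every finite-to-one particle map on a bounded domain that is definable in an o-minimal structure. This covers analytic maps and neural networks, and requires no bound on the density. In contrast, in every dimension $d\ge2$ we construct a $C^\infty$ particle map, at most two-to-one, that has no flow. Such a map can arise from one proximal step on a quadratic control problem, for any step size. Among Denjoy–Carleman classes, the exact threshold is quasianalyticity.

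## 1 Introduction

A first-order mean-field game (MFG) describes a continuum of agents who choose trajectories in response to a population flow $\bar\rho$. If $X(x,\cdot)$ is the trajectory of the agent starting at $x\sim\mu$, the average cost is

$$
\mathcal J(X;\bar\rho)=\mathbb E_{x\sim\mu}\Big[\int_0^1\Big(\tfrac12|\partial_tX|^2+F[\bar\rho_t](X_t)\Big)dt+G[\bar\rho_1](X_1)\Big].
$$

Yu, Lee, Xie and Cheng [1] compute equilibria by repeating three steps. The first is the particle update

$$
X^{(\ell+1/2)}=\operatorname*{argmin}_{X_0=\mathrm{id}}\ \mathcal J(X;\rho^{(\ell)})+\frac1{2\alpha}\Big(\|X-X^{(\ell)}\|^2_{\mu\otimes[0,1]}+\|X_1-X_1^{(\ell)}\|_\mu^2\Big).\tag{1}
$$

The second fits a velocity field to $X^{(\ell+1/2)}$ by flow matching (FM). The third takes $X^{(\ell+1)}$ to be the flow of this field. The last two steps are meant to *disentangle* the trajectories: to remove crossings while keeping every time marginal.

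In [1, Lemma 4.5 and Theorem 4.6], the flow is obtained by assuming that the FM field is bounded and locally Lipschitz. However, this field is an output of the scheme. A fold in the particle map produces an unbounded density, which no such field can generate from a bounded one. We therefore ask: **how regular must the particle trajectories be for FM to disentangle them?**

Our contributions are the following.

1. We prove that FM disentangles every tame, finite-to-one particle map (Theorem 3.3). The resampling ODE has a unique solution from almost every starting point, and its flow is the limit of the flows of Gaussian-smoothed FM. The finite-to-one condition is generic (Proposition 3.4).
2. We show that a $C^\infty$ particle map can have no flow, even when at most two particles ever meet. This can happen at the first iteration of the scheme (Theorem 3.9).
3. We identify quasianalyticity as the sharp threshold between these behaviors (Corollary 3.10).

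### 1.1 Related works

**Well-posedness of flow matching.** FM was introduced in [2, 3, 4]. Unique solvability of its ODE is called rectifiability in [3]. Hertrich, Chambolle and Delon [5] prove rectifiability for couplings with smooth conditional laws. They also show that it fails for $X_t=(1-2t)x$, where all particles meet at one point. In that example uniqueness fails, but $X$ itself is a flow. Chambolle and Hertrich [6] prove rectifiability for monotone couplings with an absolutely continuous source, whose trajectories do not cross. For general couplings they replace the flow by a measure on paths. We treat deterministic trajectories that do cross, with no noise to smooth the field.

**Flows of rough vector fields.** The theory of DiPerna–Lions and Ambrosio [7, 8], extended in [9, 10], gives unique flows of bounded compression for Sobolev and BV fields. A fold violates bounded compression. We instead use flux estimates to show that trajectories avoid singular sets, an idea found in [11, 12].

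**Fields without flows.** Depauw [13] constructed a field that unmixes a pattern from infinitely fine scales. Pitcho [14] showed that its unique incompressible measure on paths is not deterministic, and Pappalettera [15] constructed fields with no measure-preserving selection of trajectories. Lemma 3.7 is a variant of Depauw's mechanism. The new point is that such a field can be the average of just two infinitely smooth streams of particles.

### 1.2 Notations

Let $\mu\in\mathcal P_2(\mathbb R^d)$ be absolutely continuous, and let $C_X=\{X\in H^1(0,1;L^2(\mu)):X_0=\mathrm{id}\}$. We use representatives for which almost every trajectory is absolutely continuous. We write $X_t=X(\cdot,t)$ and $\rho_t=(X_t)_\#\mu$, and identify absolutely continuous measures with their densities. The ball of radius $R$ about the origin is $B_R$.

## 2 Preliminaries

### 2.1 Flow matching and flows

The FM field of $X\in C_X$ and its loss are

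$$
v(y,t)=\mathbb E[\partial_tX_t\mid X_t=y],\qquad \mathcal L(X)=\mathbb E\int_0^1|\partial_tX_t-v(X_t,t)|^2dt .
$$

The space-time *current* $J=(\rho v,\rho)$ is divergence free.

A *representation* is a probability measure on $C([0,1];\mathbb R^d)$ that has time marginals $\rho_t$ and is concentrated on absolutely continuous solutions of $\dot\gamma=v(\gamma,t)$. One always exists, by the superposition principle [16, Theorem 8.2.1].

**Definition 2.1.** A *flow* for $X$ is a map $Z\in C_X$ such that the law of $Z(x,\cdot)$ under $\mu$ is a representation.

A flow has the same marginals as $X$, and $v(X_t,t)$ is an orthogonal projection of $\partial_tX_t$. Hence, whenever the costs are finite,

$$
\mathcal J(Z;\bar\rho)=\mathcal J(X;\bar\rho)-\tfrac12\mathcal L(X).\tag{2}
$$

### 2.2 Tame particle maps

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members in $\mathbb R$ must be finite unions of points and intervals. Members are called *definable*, as are maps with definable graphs. Analytic functions restricted to compact boxes and the exponential function are definable in a common structure. We use the following standard facts [17, 18].

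- A definable set is a finite union of $C^2$ cells, which can be chosen so that a given definable map is $C^2$ on each. Connected components of definable sets are definable.
- A definable function of one variable is piecewise monotone. The number of pieces is bounded in a definable family.
- If all fibers of a definable surjection $A\to B$ have dimension $k$, then $\dim A=\dim B+k$. Also $\dim(\overline A\setminus A)<\dim A$.
- A definable family of nonempty sets has a definable selection.

**Definition 2.2.** Let $\mu=p\mathbf 1_\Omega\,dx$ with $p$ locally Lipschitz on $\mathbb R^d$. A map $X:\Omega\times[0,1]\to\mathbb R^d$ in $C_X$ is *tame* if there is an o-minimal structure such that, for every $R$:

- (T1) the restriction of $X$ to $(\Omega\cap B_R)\times[0,1]$ is definable;
- (T2) the set of $x$ whose trajectory meets $B_R$ is bounded.

The map is *finite-to-one* if $X_t^{-1}(y)$ is finite for all $y$ and all $t<1$.

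Condition (T2) holds if $\Omega$ is bounded or if $X-\mathrm{id}$ is bounded. Neither continuity of $X$ in $x$ nor definability of $p$ is required.

### 2.3 Denjoy–Carleman classes

Let $M_0=1$, and suppose the ratios $m_k=M_{k+1}/M_k\ge1$ are nondecreasing. A smooth function is of class $C^M$ if on each compact set

$$
|\partial^\beta f|\le CA^{|\beta|}\,|\beta|!\,M_{|\beta|}\quad\text{for all }\beta,
$$

for some $C,A$. These classes contain the analytic functions and are closed under products, composition and implicit functions [19].

The class is *quasianalytic* if $\sum_k 1/((k+1)m_k)=\infty$. Otherwise it contains nonzero functions of compact support, by the Denjoy–Carleman theorem [19]. Rolin, Speissegger and Wilkie [20] proved that the functions of a quasianalytic class, restricted to compact boxes, are definable in one o-minimal structure.

## 3 Theory

We first treat tame maps and then construct the smooth counterexample. The proofs are in Appendix A.

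### 3.1 Tame trajectories have a unique flow

In this subsection $X$ is tame and finite-to-one. To treat $t=0$ as an interior time, extend all trajectories as constants to $t\in[-1,0]$, and put $E=\mathbb R^d\times(-1,1)$.

The first lemma describes the current near the *caustic* $K$. The density may blow up there, but the flux across $K$ remains regular.

**Lemma 3.1.** *The measure $\rho_t\,dt$ is absolutely continuous. There are a closed null set $K\subset E$, and a countable union $S\subset K$ of compact definable sets of dimension at most $d-1$, with the following properties.*

*(i) On $E\setminus K$, the current $J$ is locally Lipschitz, and locally $|J|\le C\rho$.*

*(ii) The set $K\setminus S$ is covered by countably many volume-preserving $C^2$ charts $(z,s)\in B\times(-\delta,\delta)$, with $B$ a ball, in which $K=\{s=0\}$. In each chart, the component $J^s$ extends continuously across $s=0$. Moreover, for some $\Lambda\in L^1(-\delta,\delta)$ and all $s\ne0$,*

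$$
|J^s|+\operatorname{Lip}_zJ^s\le C,\qquad |J^z|+\operatorname{Lip}_zJ^z\le\Lambda(s).\tag{3}
$$

Let $U$ be the open subset of $E\setminus K$ where $\rho>0$. It has full $\rho_t\,dt$-measure, and $v$ is locally Lipschitz on it. Call a point *regular* if it lies in $U$, or if it is a point $(z,0)$ of one of the charts with $J^s(z,0)\neq0$.

**Lemma 3.2.** *Under any representation, almost every path visits only regular points for $-1<t<1$.*

Together, the two lemmas reduce uniqueness to a local question, which we answer by using $s$ in place of time.

**Theorem 3.3.** *Let $X$ be tame and finite-to-one.*

*(i) For $\mu$-a.e. $x$ there is exactly one absolutely continuous curve $Z(x,\cdot)$ starting at $x$ such that, for a.e. $t$,*

$$
(Z(x,t),t)\in U\quad\text{and}\quad\partial_tZ(x,t)=v(Z(x,t),t).
$$

*(ii) The map $Z$ is a flow, so (2) holds. Its law is the only representation. There is a set of full $\mu$-measure on which every $Z_t$, $t<1$, is injective.*

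*(iii) Let $\xi$ be a standard Gaussian vector independent of $x$, and let $Z^\varepsilon$ be the ODE flow of the FM field of $X_t+\varepsilon\xi$. Then $\sup_t|Z^\varepsilon(x+\varepsilon\xi,t)-Z(x,t)|\to0$ in probability as $\varepsilon\to0$.*

The example $X_t=(1-2t)x$ of [5] shows that uniqueness can fail when fibers are infinite. An arbitrarily small perturbation removes this degeneracy.

**Proposition 3.4.** *Let $\Omega$ be bounded and let $X$ be any tame map. For Lebesgue-a.e. polynomial map $q:\mathbb R^d\to\mathbb R^d$ of degree at most $d+1$, the map $X(x,t)+tq(x)$ is tame and finite-to-one.*

**Example 3.5 (A fold).** Let $\mu$ be uniform on $[-2,2]^d$ and let $X(x,t)=x+t(x_1^3-2x_1)e_1$. For $t\ge1/2$ the density is unbounded at the critical values of $X_t$. Thus the Lipschitz hypothesis of [1] fails, while Theorem 3.3 applies.

**Example 3.6 (Network trajectories).** Let $\Omega$ be bounded and semialgebraic. Apply the operations of one epoch of [1, Algorithm 1] to every $x\in\Omega$: finitely many Runge–Kutta steps along a network, then finitely many gradient steps with given cost estimates. Interpolate linearly in time. If the networks and costs are built from polynomials, ReLU, tanh, Swish and exponentials, the resulting map is tame.

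### 3.2 Smooth trajectories may have no flow

We work in the plane with coordinates $(h,y)$ and time $\tau=t-\frac12$. Write $z=(y,\tau)$ and $P_0(h)=(h^2/2,h)$. The first step is a mixer in which $h$ plays the role of time.

**Lemma 3.7.** *Let $C^N$ be non-quasianalytic and let $\delta>0$. There is $Q:\mathbb R\times\mathbb R^2\to\mathbb R^2$ with $\|Q\|_{C^1}\le\delta$ and $\operatorname{div}_zQ=0$, vanishing for $h\notin(0,\frac14)$ and of class $C^N$ for $h>0$, with the following property. Put $P=P_0+Q$, and let $\Pi(\zeta)$ be the limit as $h\downarrow0$ of the solution of*

$$
\frac{dz}{dh}=\partial_hP(h,z),\qquad z(\tfrac14)=\zeta+P_0(\tfrac14).\tag{4}
$$

*Then, for every open disc $D$, the map $\Pi$ is not injective on any full-measure subset of $\Pi^{-1}(D)$.*

Next we split this field into two streams. Put

$$
g_\pm(s)=\pm s+\frac{s^2}2,\qquad \sigma_\pm=P^\tau\pm\Big(\sqrt{1+2P^y-(P^\tau)^2}-1\Big).
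$$

Direct substitution gives

$$
\big(g_+(\sigma_+)+g_-(\sigma_-),\ \sigma_++\sigma_-\big)=2P.\tag{5}
$$

The functions $\sigma_\pm-h$ are $O(\delta)$ in $C^1$ and vanish where $Q$ does. For small $\delta$, the map $h\mapsto\sigma_\pm(h,z)$ therefore has an increasing inverse $H_\pm(\cdot,z)$. Give the labels $(\pm,a,b)$ with $|a|,|b|\le r$ the uniform law, and define

$$
Y_\pm(a,b,\tau)=\big(H_\pm(\tau+a,y,\tau),\,y\big),\qquad y=b+g_\pm(\tau+a).\tag{6}
$$

For $r\le\frac18$, the initial positions $(a-\frac12,\,b+g_\pm(a-\frac12))$ fill two disjoint compact semialgebraic sets uniformly. We identify labels with initial positions, so that $Y\in C_X$.

**Lemma 3.8.** *For small $\delta$ and every $r\in(0,\frac18]$, the map $Y$ has no flow.*

The map $Y$ is only $C^1$. However, all its roughness lies in the first coordinate, at $h=0$. Composing that coordinate with a sufficiently flat homeomorphism makes the particles smooth and preserves the obstruction.

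**Theorem 3.9.** *Let $d\ge2$.*

*(i) For every non-quasianalytic class $C^M$, there are a uniform measure $\mu$ on a compact semialgebraic set $\Omega$ and a map $X\in C_X$, of class $C^M$ near $\Omega\times[0,1]$, that has no flow. Every $X_t$ is at most two-to-one, and every $\rho_t$ is absolutely continuous.*

*(ii) Let $F=G=\frac\lambda2|x|^2$ with $\lambda\ge0$, and let $\alpha>0$. There are such a measure $\mu$ and a field $v^{(0)}\in C_c^\infty(\mathbb R^d\times[0,1])$ with the following property. If $X^{(0)}$ is the flow of $v^{(0)}$, then the update $X^{(1/2)}$ in (1) is $C^\infty$, is at most two-to-one, has absolutely continuous marginals, and has no flow.*

Thus no measurable selection of ODE solutions reproduces the marginals after the first particle update.

### 3.3 The regularity threshold

Theorems 3.3 and 3.9(i), together with the o-minimality theorem of [20], immediately give the answer to our question.

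**Corollary 3.10.** *For $d\ge2$, the following are equivalent.*

*(a) The class $C^M$ is quasianalytic.*

*(b) For every Lipschitz probability density on a compact semialgebraic set $\Omega$, every finite-to-one $X\in C_X$ of class $C^M$ near $\Omega\times[0,1]$ has a flow.*

*When these hold, the flow is unique.*

For instance, (b) holds for analytic maps and fails in every Gevrey class of order greater than one. For $m_k=\log^\beta(k+e)$ with $\beta\ge0$, it holds exactly when $\beta\le1$.

The restriction $d\ge2$ is necessary. In one dimension, let $Z_t$ be the monotone map from $\mu$ to $\rho_t$. Then $\|Z_t-Z_s\|_\mu=W_2(\rho_t,\rho_s)$, so $\|\partial_tZ_t\|_\mu\le\|v_t\|_{\rho_t}$. The continuity equation determines $v$ from $\rho$, so $v$ is also the FM field of $Z$. Hence $\mathcal L(Z)=0$, and every $X\in C_X$ has a flow.

## 4 Discussion

The results concern one exact FM step at the population level. The exact flow of a tame map need not be tame, so Theorem 3.3 does not automatically iterate in the idealized scheme. The implemented algorithm restarts from a network in each epoch, and Example 3.6 then applies each time.

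Several questions remain. First, Theorem 3.3(iii) gives no rate and does not cover general network approximations of $v$. Second, our counterexample is infinitely flat along a hypersurface, so it does not decide what happens for a generic smooth map. Finally, we do not know whether every analytic map with infinite fibers has at least one flow.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

We begin with a boundary regularity statement of a kind familiar in o-minimal geometry.

**Lemma A.1.** *Let $B\subset\mathbb R^d$ be an open ball, and let $f:B\times(0,\delta)\to\mathbb R$ be bounded, definable and $C^2$. Outside a definable set of dimension less than $d$, every point of $B$ is the center of a closed ball $B'$ such that, for some $\delta'>0$:*

- *$f$, $D_zf$ and $D_z^2f$ extend continuously to $B'\times[0,\delta']$;*
- *$\max_{z\in B'}(|\partial_sf|+|\partial_sD_zf|)$ is integrable on $(0,\delta')$.*

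*Proof.* Let $g$ be continuous and definable on $B\times(0,\delta)$. The cluster values of $g/(1+|g|)$ at $(z,0)$ form a compact interval, being a nested intersection of such intervals. These intervals lie in the frontier of the graph, which has dimension at most $d$. They are therefore single points outside a closed definable set of dimension less than $d$. Away from that set, $g$ extends continuously to $s=0$ with values in $[-\infty,\infty]$.

Apply this to $f$ and to $g=\partial_{z_j}f$. If the boundary value of $g$ were infinite on an open set, then $g$ would diverge uniformly, with one sign, on a compact segment in direction $j$. This contradicts boundedness of $f$. So the boundary value is finite outside a set of dimension less than $d$. Repeating the argument locally with $D_zf$ in place of $f$ proves the first claim.

Now let $g$ be $f$ or $\partial_{z_j}f$. Choose a definable maximizer $z(s)\in B'$ of $|\partial_sg(\cdot,s)|$. Except at finitely many $s$,

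$$
(\partial_sg)(z(s),s)=\frac d{ds}\big[g(z(s),s)\big]-D_zg(z(s),s)\,z'(s).
$$

Both $g(z(s),s)$ and $z(s)$ are bounded and definable, so they have integrable derivatives. Since $D_zg$ is bounded, the second claim follows. ∎

*Proof of Lemma 3.1.* Let $O$ be the set of interior points of $\Omega\times(-1,1)$ near which $X$ is $C^2$ with $\det D_xX\ne0$. On bounded sets, the complement of $O$ in $\Omega\times(-1,1)$ has dimension at most $d$. Otherwise the determinant would vanish on an open set, and the constant rank theorem would give an infinite fiber. Hence $\rho_t\,dt$ is absolutely continuous.

Let $\Gamma=\{(x,X(x,t),t):(x,t)\in O\}$, a locally closed subset of $\mathbb R^d\times E$. By (T2), the projection $\pi:\overline\Gamma\to E$ is proper. Thus $K=\pi(\overline\Gamma\setminus\Gamma)$ is closed. Its intersection with each ball is definable of dimension at most $d$.

Over $E\setminus K$, the map $\pi|_\Gamma$ is a proper local diffeomorphism. It is therefore a finite, possibly empty, covering of each component. Writing its local sheets as $x=\xi_i(y,t)$, the change of variables formula gives

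$$
J=\sum_i p(\xi_i)\,|\det D_y\xi_i|\,\big(\partial_tX(\xi_i,t),1\big)=\sum_i\pm\,p(\xi_i)\,\nabla\xi_i^1\times\dots\times\nabla\xi_i^d.\tag{7}
$$

The cross product is taken in $\mathbb R^{d+1}$, and the sign is constant on each connected sheet. For the second equality, note that corresponding terms lie in the one-dimensional kernel of $D\xi_i$ and have the same last component. Formula (7) proves (i). Its last expression keeps its form, up to sign, in any volume-preserving chart.

Outside a locally definable set of dimension at most $d-1$, the set $K$ is locally a definable $C^2$ graph $u=k(z)$ over a coordinate hyperplane. Use countably many relatively compact charts $(z,s)$ with $s=u-k(z)$. On each half-chart $\{\pm s>0\}$ the covering is trivial, and the sheets $\xi_i$ are bounded, definable and $C^2$.

Apply Lemma A.1 to their components and pass to countably many smaller charts. Collect all exceptional sets in $S$. Taking closures does not increase dimension, so $S$ can be chosen of the stated form.

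By (7), $J^s=\sum_i\pm p(\xi_i)\det D_z\xi_i$. Each term of $J^z$ is a product of $p(\xi_i)$, one entry of $\partial_s\xi_i$, and $d-1$ entries of $D_z\xi_i$. Lemma A.1 gives (3), and shows that $J^s$ extends continuously from each side.

Finally, test $\operatorname{div}J=0$ with $a(z)b(s/\varepsilon)$, where $a,b$ are smooth with compact support and $b(0)=1$. The term with $J^z$ tends to zero by (3). The limit is

$$
\int a(z)\,\big[J^s(z,0^-)-J^s(z,0^+)\big]\,dz=0,
$$

so the two extensions agree. ∎

### A.2 Proof of Lemma 3.2

Let $\eta$ be a representation and let $\varphi$ be Lipschitz with compact support in $E$. Since $\rho_t\,dt$ is absolutely continuous, the chain rule for $\varphi$ holds along almost every path of $\eta$ and of $X$. Along a path that reaches $\{\varphi=1\}$, the variation of $\varphi$ is at least $1$. Together with conditional Jensen's inequality, this gives

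$$
\eta(\text{the path meets }\{\varphi=1\})\le\int_E|J\cdot\nabla\varphi|\le\int\operatorname{Var}_t\big[\varphi(X(x,t),t)\big]\,d\mu(x).\tag{8}
$$

The non-regular points are covered by countably many compact sets $A$ of three types. We show that each is almost surely avoided.

*Type 1: $A$ is definable of dimension at most $d-1$.* As $X$ is finite-to-one, the labels whose trajectories meet $A$ form a set of dimension at most $d-1$. Take $\varphi=(1-\operatorname{dist}(\cdot,A)/\varepsilon)_+$ for small $\varepsilon$. Only a bounded set of labels contributes to (8). The functions $t\mapsto\varphi(X(x,t),t)$ form a definable family in $(x,\varepsilon)$ with values in $[0,1]$, so their variations are uniformly bounded. For a.e. $x$ they vanish when $\varepsilon$ is small. By dominated convergence, the right side of (8) tends to zero.

*Type 2: $A\subset\{\rho=0\}\setminus K$.* Take $\varphi=a\,(1-\rho/\varepsilon)_+$, where $a\in C_c^\infty(E\setminus K)$ equals $1$ on $A$. Lemma 3.1(i) gives

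$$
\int|J\cdot\nabla\varphi|\le C\varepsilon+C\,\big|\{0<\rho<\varepsilon\}\cap\operatorname{supp}a\big|\longrightarrow0 .
$$

*Type 3: $A=A'\times\{0\}$ in a chart, with $J^s=0$ on $A$.* Take $\varphi=a(z)(1-|s|/\varepsilon)_+$, where the cutoff $0\le a\le1$ equals $1$ on $A'$. By Lemma 3.1(ii), $\int|J\cdot\nabla\varphi|\to2\int a\,|J^s(z,0)|\,dz$. This tends to zero as $a\downarrow\mathbf 1_{A'}$. ∎

### A.3 Proof of Theorem 3.3

Call an absolutely continuous curve *admissible* if, for a.e. time, its graph lies in $U$ and it solves the ODE.

We claim that two admissible curves through a regular point agree near it. In $U$ this is the Cauchy–Lipschitz theorem. At a regular point of $K$, we may assume $J^s\ge c>0$ nearby. An admissible curve satisfies $(\dot z,\dot s)=(J^z,J^s)/\rho$ a.e., so $s$ is strictly increasing. Changing variables from $t$ to $s$ gives

$$
z(s)=z(0)+\int_0^s\frac{J^z}{J^s}(z(u),u)\,du.
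$$

By (3), the integrand has an integrable Lipschitz constant in $z$. Grönwall's inequality determines $z(s)$ on both sides of $0$. The two curves thus have the same space-time graph near the point, which proves the claim.

Call an admissible curve *good* if it visits only regular points. The times in $(-1,1)$ at which a good curve meets an admissible curve form a set that is both open and closed. If the two curves meet, they therefore coincide, including at $t=1$ by continuity.

By Lemma 3.2, every representation is concentrated on good curves. A good curve is determined by its starting point. Disintegrating one representation over that point therefore gives a measurable map $Z$, and every representation is the law of $Z$. This proves (i) and (ii).

For (iii), the FM field of $X_t+\varepsilon\xi$ is $((\rho v)*k_\varepsilon)/(\rho*k_\varepsilon)$, where $k_\varepsilon$ is the Gaussian kernel. The proof of [16, Theorem 8.2.1] shows that the laws of these flows are tight and that every limit is a representation. By (ii), the laws converge to that of $Z$. Since the starting point $x+\varepsilon\xi$ tends to $x$, the pair $(x,Z^\varepsilon(x+\varepsilon\xi,\cdot))$ converges in law to $(x,Z(x,\cdot))$.

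Approximate $Z$ in $\mu$-probability by a continuous map $Z':\mathbb R^d\to C([0,1];\mathbb R^d)$. Testing with $(x,\gamma)\mapsto\min(1,\|\gamma-Z'(x)\|_\infty)$ and using the triangle inequality gives convergence in probability. ∎

### A.4 Proof of Proposition 3.4

Tameness is clear. Let $n$ be the dimension of the space of polynomial maps, and put $k=d+2$. Let $W$ be the definable set of tuples $(q,t,x_1,\dots,x_k)$ with $t\in(0,1]$, distinct $x_i\in\Omega$, and all values $X(x_i,t)+tq(x_i)$ equal.

Polynomials of degree at most $k-1$ interpolate arbitrary values at $k$ distinct points. For fixed $(t,x_1,\dots,x_k)$, the admissible $q$ therefore form an affine space of codimension $(k-1)d$. Hence

$$
\dim W\le (kd+1)+n-(k-1)d=n+d+1 .
$$

If $X_t+tq$ has an infinite fiber, that fiber has dimension at least $1$. The fiber of $W$ over $q$ then has dimension at least $k=d+2$. Such $q$ lie in a set of dimension at most $n-1$. ∎

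### A.5 Proof of Lemma 3.7

*Step 1: two shears move a pattern to a finer scale.* Let $\mathrm{sq}(u)=\operatorname{sgn}\sin2\pi u$ and $\mathrm{co}(u)=\operatorname{sgn}\cos2\pi u$. Consider the successive shears

$$
\tilde u=u-\tfrac14\mathrm{co}(u'),\qquad \tilde u'=u'+\tfrac14\mathrm{co}(\tilde u).\tag{9}
$$

Almost everywhere, $\mathrm{co}(\tilde u)=\mathrm{co}(u')\,\mathrm{sq}(u)$, and so $\mathrm{sq}(\tilde u')=\mathrm{co}(\tilde u)\,\mathrm{co}(u')=\mathrm{sq}(u)$.

Let $e_n$ alternate between the orthonormal vectors $(\pm1,1)/\sqrt2$, and let $\kappa_n=\kappa\,32^{-n}$ with $0<\kappa\le1$. Define $T_n$ by (9) in the coordinates

$$
u=e_n\cdot\zeta/\kappa_n,\qquad u'=e_{n+1}\cdot\zeta/\kappa_{n+1},
$$

with $\mathrm{co}$ replaced by its convolution with a $C^N$ probability kernel of width $2^{-n}$. Then $T_n$ preserves area and $|T_n-\mathrm{id}|\le\kappa_n$. Put $\chi_n(\zeta)=\mathrm{sq}(e_n\cdot\zeta/\kappa_n)$. In any fixed ball, $\chi_{n+1}\circ T_n=\chi_n$ outside a set of measure $O(2^{-n})$.

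*Step 2: the limit forgets the pattern.* The maps $\Pi_n=T_{n-1}\circ\dots\circ T_1$ converge uniformly to a continuous map $\Pi$. It has bounded displacement and pushes Lebesgue measure to itself. By Borel–Cantelli, $\chi_n\circ\Pi_n$ is eventually constant at almost every point, with limit $\chi\in\{\pm1\}$. For $f\in C_c(\mathbb R^2)$,

$$
\int\chi\,(f\circ\Pi)=\lim_n\int(\chi_nf)\circ\Pi_n=\lim_n\int\chi_nf=0 .
$$

So the restrictions of Lebesgue measure to $\{\chi=1\}$ and to $\{\chi=-1\}$ are each pushed by $\Pi$ to one half of Lebesgue measure.

Suppose $\Pi$ were injective on a full-measure set $A\subset\Pi^{-1}(D)$. Choose $\sigma$-compact subsets of full measure in $A\cap\{\chi=1\}$ and in $A\cap\{\chi=-1\}$. Their images would be disjoint Borel sets, each of full measure in $D$. This is impossible.

*Step 3: realization by (4).* List the shears in order, so that shears $j=2n-1$ and $j=2n$ form $T_n$. Shear $j$ has the form $\zeta\mapsto\zeta+a_j(k\cdot\zeta)k'$, where $\{k,k'\}=\{e_1,e_2\}$. The profile $a_j$ has mean zero and period at most $1$. It therefore has a primitive $A_j$ with $|a_j|,|A_j|\le\kappa_n$.

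Let $\beta_j$ be a rescaled $C^N$ bump of integral $1$, compactly supported in $I_j=(2^{-j-2},2^{-j-1})$. On $I_j$ put $c(h)=k\cdot P_0(h)$, so that $c'\ge\frac12$, and define

$$
Q(h,z)=\frac{\beta_j(h)}{c'(h)}\,A_j\big(k\cdot z-c(h)\big)\,k' .
$$

Set $Q=0$ elsewhere. Since $k\perp k'$, we have $\operatorname{div}_zQ=0$. The $C^1$ norm on $I_j$ is at most $C4^j\kappa_n\le C\kappa2^{-n}$. Hence $Q$ is $C^1$ across $h=0$, and $\|Q\|_{C^1}\le\delta$ for small $\kappa$.

In the variable $\zeta=z-P_0(h)$, equation (4) on $I_j$ reads

$$
\frac{d\zeta}{dh}=\Big[\Big(\frac{\beta_j}{c'}\Big)'A_j(k\cdot\zeta)-\beta_j\,a_j(k\cdot\zeta)\Big]k' .
$$

The quantity $k\cdot\zeta$ is constant, and the first term integrates to zero. Crossing $I_j$ downward therefore performs exactly shear $j$. The limit as $h\downarrow0$ is the map $\Pi$ of Step 2. ∎

### A.6 Proof of Lemma 3.8

*Step 1: the current.* For either stream, the inverse of (6) is $a=\sigma-\tau$, $b=y-g(\sigma)$, with Jacobian $\partial_h\sigma$. The particle velocity is

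$$
\dot y=g'(\sigma),\qquad \dot h=\frac{1-\partial_y[g(\sigma)]-\partial_\tau\sigma}{\partial_h\sigma}.
$$

For small $\delta$ we have $\dot h\in[\frac12,2]$, and $\dot h=1$ when $h<0$. The first component of the FM field inherits both properties.

Where it is present, a stream contributes the following current in the coordinates $(h,y,\tau)$, up to a common constant:

$$
\big(1-\partial_y[g(\sigma)]-\partial_\tau\sigma,\ \ \partial_h[g(\sigma)],\ \ \partial_h\sigma\big).
$$

Both streams are present throughout a neighborhood $V$ of the space-time origin. By (5), their sum there is $2(1-\operatorname{div}_zP,\ \partial_hP)=2(1,\partial_hP)$. Inside $V$, integral curves of the FM field thus solve the differential equation in (4).

Suppose now that $Z$ is a flow.

*Step 2: the point where a trajectory crosses $h=0$ determines its label.* For $h<0$, stream $\pm$ is present exactly when $|h-\tau|\le r$ and $|y-g_\pm(h)|\le r$. Let $\mathbf 1_\pm$ be the indicator of the second condition. The FM field is

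$$
v=\Big(1,\ \frac{g_+'\mathbf 1_++g_-'\mathbf 1_-}{\mathbf 1_++\mathbf 1_-}\Big).
$$

Write $[u]_r=\max(-r,\min(u,r))$ and put $I(h,y)=[y-g_+(h)]_r+[y-g_-(h)]_r$. Then $v\cdot\nabla I=0$ holds $\rho$-a.e. in $\{h<0\}$. So $I$ and $h-\tau$ are constant along almost every trajectory of $Z$ until it crosses $h=0$.

Initially $h-\tau=a$. Also $I=b-r$ on stream $+$, and $I=b+r$ on stream $-$. For $|b|<r$, these two values determine the label. Hence there is a full-measure set $\mathcal G$ of labels whose trajectories solve the ODE and cross $h=0$ at distinct space-time points.

*Step 3: contradiction.* Choose a disc $D$ about $0$ and $h_0>0$ so that the solutions of (4) with $\zeta\in\Pi^{-1}(D)$ stay in $V$ for $0\le h\le h_0$. For $0<h<h_0$ they fill an open tube, smoothly parametrized by $(h,\zeta)$. By ODE uniqueness for $h>0$, a trajectory through a point of the tube agrees with the corresponding solution all the way back to $h=0$.

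The density is positive on the tube, and $Z$ has marginals $\rho_t$. So the trajectories with labels in $\mathcal G$ cover almost all of the tube. By Fubini's theorem, for a.e. $\zeta\in\Pi^{-1}(D)$, the solution labeled $\zeta$ agrees for small $h$ with such a trajectory.

Suppose two of these $\zeta$ have the same image under $\Pi$. By Step 2 they correspond to the same trajectory. Their solutions then agree for small $h>0$, so the two $\zeta$ are equal. This contradicts Lemma 3.7. ∎

### A.7 Proof of Theorem 3.9(i)

*Step 1: a smaller class.* By dominated convergence, choose increasing $k_j$ with $\sum_k 1/((k+1)m_{\max(k,k_j)})\le4^{-j}$. Define

$$
\frac1{n_k}=\sum_{j\ge1}\frac{2^j}{m_{\max(k,k_j)}},\qquad N_k=n_0\cdots n_{k-1}.
$$

Then $n_k$ is nondecreasing, $\sum_k1/((k+1)n_k)\le1$, and $n_k/m_k\to0$. So $C^N$ is non-quasianalytic, and $A^kN_k/M_k\to0$ for every $A$. On any compact set, every $C^N$ function therefore has finite norm

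$$
\|f\|_M=\sup_\beta\frac{\|\partial^\beta f\|_\infty}{|\beta|!\,M_{|\beta|}}.
$$

Build $Y$ with this class. Its second coordinate is polynomial on each stream. With $s=\tau+a$, its first coordinate $Y^1$ equals $s$ for $s\le0$ and for $s\ge\frac14$. For $s>0$ it is of class $C^N$ and satisfies $0<Y^1\le2s$.

*Step 2: flattening.* By integrating squares of bump functions, choose $C^N$ functions $\theta_0,\theta_1,\dots$ as follows.

- $\theta_0(h)=h$ for $h\le-\frac14$, $\theta_0'>0$ for $h<0$, and $\theta_0$ is constant for $h\ge0$.
- For $n\ge1$, $\theta_n=0$ for $h\le2^{-n}$ and $\theta_n'>0$ for $h>2^{-n}$.

Each $\theta_n\circ Y^1$ is of class $C^N$. Indeed $\theta_0\circ Y^1=\theta_0(s)$, and the other compositions vanish for $s\le2^{-n-1}$.

Fix a compact neighborhood of the label-time domain for $r=\frac18$. Choose $\varepsilon_n>0$ with

$$
\varepsilon_n\big(\|\theta_n\circ Y^1\|_M+\|\theta_n\|_M\big)\le2^{-n},
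$$

where the norms are taken on this neighborhood and on $[-1,1]$, respectively. Put

$$
\theta=\theta_0+\sum_{n\ge1}\varepsilon_n\theta_n,\qquad\Theta(h,y)=(\theta(h),y),\qquad X=\Theta\circ Y .
$$

Then $X$ is of class $C^M$ and starts at the identity. All positive-order derivatives of its first coordinate vanish where $s=0$. On $|h|<1$, the map $\Theta$ is a homeomorphism onto its image, and it is a diffeomorphism off $h=0$. Each stream of $Y$ is a $C^1$ embedding at each time. Hence $X_t$ is at most two-to-one and $\rho_t$ is absolutely continuous.

*Step 3: no flow.* Since $\Theta$ is injective, the FM fields satisfy $v^X\circ\Theta=D\Theta\,v^Y$. Suppose $Z$ is a flow for $X$. Then $\Theta^{-1}\circ Z$ has the marginals of $Y$. Almost every one of its trajectories is continuous, spends zero time on $h=0$, and solves the ODE of $v^Y$ on each interval where $h\neq0$.

On such intervals $h$ is strictly increasing, so $h$ vanishes at most once. As $v^Y$ is bounded, the trajectory is absolutely continuous throughout. Thus $\Theta^{-1}\circ Z$ is a flow for $Y$, contradicting Lemma 3.8.

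For $d>2$, add stationary coordinates $x'$, uniform on $[0,1]^{d-2}$. Any flow would keep $x'$ constant. For a.e. $x'$, its planar part would have the correct marginals at all rational times, hence at all times. This would be a planar flow. ∎

### A.8 Proof of Theorem 3.9(ii)

For the quadratic costs, problem (1) is strictly convex. A smooth $\widetilde X$ with $\widetilde X_0=\mathrm{id}$ is its minimizer if it satisfies the Euler–Lagrange conditions

$$
X^{(0)}=(1+\alpha\lambda)\widetilde X-\alpha\,\partial_{tt}\widetilde X,\qquad \partial_t\widetilde X_1+\partial_{tt}\widetilde X_1=0 .\tag{10}
$$

The terminal condition has been simplified using the first equation. We choose $\widetilde X$ with no flow and define $X^{(0)}$ by (10). A fast rotation will make every $X_t^{(0)}$ an embedding.

*Step 1: choice of $\widetilde X$.* Let $d=2$ and identify $\mathbb R^2$ with $\mathbb C$. Choose smooth real functions on $[0,1]$ as follows.

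- $\tau(t)=-\frac12$ on $[0,\frac13]$, $\tau(t)=\frac12$ on $[\frac23,1]$, and $\tau'>0$ in between.
- $\phi=0$ on $[0,\frac16]$, $\phi'=\omega$ on $[\frac13,\frac23]$, and $\phi$ is constant near $1$.
- $w>0$, $w=1$ on $[\frac16,1]$, $w(0)=1$, $w''(0)=\lambda$, and $(1+\alpha\lambda)w-\alpha w''>0$.

For the last function take $w=1+\lambda\nu^2\psi(t/\nu)$ with $\nu$ small. Here $\psi\in C_c^\infty([0,\infty))$ satisfies $\psi(0)=0$ and $\psi''\le\psi''(0)=1$.

Let $\Xi_\pm(a,b,t)=\Theta(Y_\pm(a,b,\tau(t)))$ and put $\widetilde X=we^{i\phi}\,\Xi$. The terminal condition in (10) holds because $\widetilde X$ is stationary near $t=1$. Also $X_0^{(0)}=\mathrm{id}$.

Undoing the invertible linear maps and the time change would turn a flow for $\widetilde X$ into a flow for the map of part (i). So $\widetilde X$ has no flow, for any $\omega$ and any $r\le\frac18$. It is smooth, is at most two-to-one, and has absolutely continuous marginals.

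*Step 2: the early and late times.* For $t\notin(\frac13,\frac23)$, the map $X_t^{(0)}$ is the embedding $\Xi_t$ multiplied by one of the numbers

$$
(1+\alpha\lambda)w-\alpha w''\qquad\text{or}\qquad e^{i\phi}\big(1+\alpha\lambda+\alpha\phi'^2-i\alpha\phi''\big).
$$

Both are nonzero.

*Step 3: the middle times.* For $t\in[\frac13,\frac23]$, the map $X_t^{(0)}$ is a nonzero multiple of

$$
\Xi-i\varepsilon\,\partial_t\Xi+O(\varepsilon^2),\qquad\varepsilon=\frac{2\alpha\omega}{1+\alpha\lambda+\alpha\omega^2}.
$$

The error is uniform in $C^1$, and $\varepsilon\to0$ as $\omega\to\infty$. Let $t_*$ be the zero of $\tau$.

First consider $A(t)=D_{(a,b)}\Xi_\pm(0,0,t)$. Its determinant is $\theta'/\partial_h\sigma_\pm$, which is positive except at $t_*$. Its second row is $(\pm1+\tau(t),1)$. At $t_*$, its first row and the time derivative of that row vanish. Multiplication by $-i$ sends $(u_1,u_2)$ to $(u_2,-u_1)$, so

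$$
\det\big(A-i\varepsilon\dot A+O(\varepsilon^2)\big)=\det A+\varepsilon D(t)+O(\varepsilon^2),
$$

with $D$ continuous and $D(t_*)=\tau'(t_*)>0$. For small $\varepsilon$ this is positive: use $D$ near $t_*$ and $\det A$ elsewhere.

Next consider the separation $\Delta(t)=\Xi_+(0,0,t)-\Xi_-(0,0,t)$ of the two central particles. Its second component is $2\tau(t)$. Thus $\Delta$ vanishes only at $t_*$, and $\dot\Delta(t_*)\ne0$. Near $t_*$, for small $\varepsilon$,

$$
|\Delta-i\varepsilon\dot\Delta|^2=|\Delta|^2+\varepsilon^2|\dot\Delta|^2+O(\varepsilon|t-t_*|^2)\ge c\,\varepsilon^2.
$$

Away from $t_*$, $|\Delta|$ is bounded below. In both regions the $O(\varepsilon^2)$ error in the positions is negligible, so the central particles of $X^{(0)}$ never meet.

*Step 4: conclusion.* Fix a sufficiently large $\omega$. The maps $\Xi_\pm$ do not depend on $r$. By the inverse function theorem and compactness in $t$, for small $r$ every $X^{(0)}_t$ embeds a fixed neighborhood of $\Omega$. The field $\partial_tX^{(0)}_t\circ(X_t^{(0)})^{-1}$ is therefore smooth near the compact set of trajectories. Multiplying it by a cutoff gives $v^{(0)}$.

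For $d>2$, append the coordinates $w(t)x'$ to $\widetilde X$. They contribute the positive factor $(1+\alpha\lambda)w-\alpha w''$ to $X^{(0)}$, and the rest of the argument is unchanged. ∎
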